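\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{conjecture}{Conjecture}
\newcommand{\cH}{{\cal H}}
\newcommand{\cX}{{\cal X}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ndim}{\mbox{\rm N-dim}}
\newcommand{\DSdim}{\mbox{\rm DS-dim}}
\newcommand{\Pdim}{\Psi\mbox{\rm -dim}}

\begin{document}

\title{The $\gamma$-DS Conjecture is False: Scale-sensitive
$\Psi$-dimensions for Realizable Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Attias, Hanneke, Kalavasis, Karbasi and Velegkas conjectured that a class of
real-valued functions is learnable from noiseless examples if and only if its
$\gamma$-DS dimension is finite at every scale $\gamma$. We disprove this
conjecture. The dimension can grow arbitrarily slowly as $\gamma\to0$ while no
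learner does better in the worst case than a constant prediction. To repair the conjecture, we treat the
values of a function as categories and give them signs by means of a witness and
a margin, as in Guermeur's scale-sensitive $\Psi$-dimensions. Requiring neighbours in half of the directions characterizes
learnability, at the exact scale, and no larger fraction does.
\end{abstract}

\section{Introduction}

Two neighbouring learning problems have a combinatorial characterization.
Regression from noisy examples is governed by the fat-shattering dimension
\cite{BLW96,ABCH97}. Classification with arbitrarily many categories is governed
by the DS dimension \cite{DS14,BCDMY22}, which measures the largest
``pseudo-cube'' in a class. Realizable regression lies between them. The loss
depends only on the distance between two values, but the learner sees the values
exactly and can exploit their last digits.

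Simon \cite{Sim97} gave a necessary condition for learnability in this model,
through a scaled Natarajan dimension. Attias et al.\ \cite{AHKKV23} obtained a
characterization through the orientations of one-inclusion graphs, with upper and
lower bounds at scales differing by a factor of two. Learners that aggregate
interpolators are studied in \cite{HLZ26}. Looking for a characterization by
shattering, Attias et al.\ also defined a scaled DS dimension. They proved that
its finiteness at all scales is necessary and conjectured that it is sufficient.
As far as we know, the conjecture has remained open.

We settle it in the negative. Our upper bounds draw on Guermeur's work \cite{Gue07} on
classifiers with values in $\mathbb{R}^Q$. His idea is to equip the
$\Psi$-dimensions of \cite{BCHL95} with a witness and a margin, so that at each
point the categories collapse to $-1$, $1$ or $*$. He then proves a Sauer lemma in
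which one pair of categories is chosen per point. We apply this to regression,
taking the values of the functions as the categories. The paper has three results.

First, a class with $Q$ values and margin Natarajan dimension $d$ can be learned
from $O(d\ln Q)$ examples, at a fixed level of risk. The bound is attained by
classes in which each pair of points holds two additive shares, modulo $3$, of
the bit telling whether their signs differ. Second, taking the shares in
$\mathbb{Z}$ destroys all the pseudo-cubes of dimension two and leaves the class
hard to learn. This refutes the conjecture. Third, what survives in this example
is a structure with neighbours in half of the directions. We show that the
corresponding scale-sensitive $\Psi$-dimension determines the best achievable
accuracy of every class, with no loss of a factor of two.

Section~\ref{sec:basic} presents the framework and the conjecture.
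Section~\ref{sec:nat} deals with the margin Natarajan dimension.
The counterexample is built in Section~\ref{sec:ds}, and the corrected
characterization is proved in Section~\ref{sec:half}.

\section{Basic theory of realizable regression}
\label{sec:basic}

Let $\cH$ be a nonempty class of functions from $\cX$ into $[0,1]$. We take $\cX$
countable, only to avoid questions of measurability. A learner, possibly
randomized, receives $m$ examples $(X_r,h(X_r))$ and returns a function $g$. Here
$h\in\cH$, and the $X_r$ are independent with an unknown distribution $P$.
Throughout, $\gamma\in(0,1/2)$ and $[n]=\{1,\dots,n\}$. The letters $c,C$ denote
positive absolute constants.

\begin{definition}[Risks and learnability]
The risks of $g$ are
$$
R(g)=\E\,|g(X)-h(X)|,\qquad R_\gamma(g)=P\{|g(X)-h(X)|>\gamma\}.
$$
Let $m(\cH,\gamma,\epsilon)$ be the least $m$ for which some learner achieves
$\E R_\gamma\le\epsilon$ for all $P$ and $h$. The class is
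{\em $\gamma$-learnable} if this number is finite for every $\epsilon>0$, and
{\em learnable} if it is $\gamma$-learnable for every $\gamma$. We set
$\gamma^*(\cH)=\inf\{\gamma:\cH\text{ is $\gamma$-learnable}\}$, with the
convention $\inf\emptyset=1/2$.
\end{definition}

Since $\gamma R_\gamma\le R\le\gamma+R_\gamma$, Markov's inequality shows that
learnability in this sense is PAC learnability for the absolute loss.

\begin{definition}[Signs and neighbours]
For a witness $b\in[0,1]$, let
$$
\psi_b(y)=1\ \text{ if } y>b+\gamma,\qquad
\psi_b(y)=-1\ \text{ if } y<b-\gamma,\qquad
\psi_b(y)=*\ \text{ otherwise.}
$$
Two values are {\em separated} if some $\psi_b$ gives them opposite signs, that
is, if they differ by more than $2\gamma$. Two vectors of $[0,1]^n$ are
{\em neighbours in direction $i$} if their $i$-th coordinates are separated and
all their other coordinates are equal.
\end{definition}

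For $x\in\cX^n$, the {\em trace} of $h$ on $x$ is $(h(x_i))_{i\le n}$, and
$\cH|_x$ is the set of all traces. Each dimension below is the supremum of the
lengths of the sequences shattered in the corresponding sense, or $0$ if there is
none.

\begin{definition}[$\gamma$-DS dimension \cite{AHKKV23}]
A {\em line in direction $i$} of a set $F\subset[0,1]^n$ is a maximal subset of
$F$ whose members agree outside coordinate $i$. A finite nonempty $F$ is a
{\em $\gamma$-pseudo-cube} if every line, in every direction, has at least two
members, and any two of them are neighbours. A sequence $x$ is
{\em $\gamma$-DS-shattered} if $\cH|_x$ contains a $\gamma$-pseudo-cube. The
resulting dimension is $\DSdim(\cH,\gamma)$.
\end{definition}

The scale parameter of \cite{AHKKV23} is the gap $2\gamma$ rather than the margin
$\gamma$. This does not affect the following statement.

\begin{conjecture}[\cite{AHKKV23}]
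\label{conj}
A class $\cH\subset(0,1)^{\cX}$ is learnable if and only if
$\DSdim(\cH,\gamma)<\infty$ for every $\gamma$.
\end{conjecture}

All our lower bounds come from graphs of neighbours.

\begin{definition}[Frame]
A {\em frame} on $x\in\cX^n$ with margin $\gamma$ is a finite nonempty graph
with the following properties. Each vertex $t$ carries a function $h_t\in\cH$,
repetitions being allowed. Each edge has a colour in $[n]$, and edges of the same
colour are disjoint. The traces of the two ends of an edge of colour $i$ are
neighbours in direction $i$.
\end{definition}

\begin{lemma}
\label{lem:lower}
Consider a frame on $x\in\cX^n$ with margin $\gamma$ and average degree at least
$\rho n$. Let $\lambda\in(0,1]$. If $\lambda<1$, assume that all the $h_t$ agree
at some point $x_0$. Then every learner using $m$ examples satisfies
$$
\sup_{P,h}\E R_\gamma\ge\frac{\lambda\rho}{2}\Big(1-\frac{\lambda m}{n}\Big),
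\qquad
\sup_{P,h}\E R\ge\gamma\lambda\rho\Big(1-\frac{\lambda m}{n}\Big).
$$
\end{lemma}

\begin{proof}
Let $P$ draw each index $i\in[n]$ with probability $\lambda/n$, and $x_0$
otherwise. Take the target $h_t$ with $t$ uniform in the vertex set $T$. The index
$i$ is absent from the sample with probability at least $1-\lambda m/n$. In that
case the two ends of an edge of colour $i$ produce the same sample. For fixed
internal randomness of the learner, they thus produce the same prediction at
$x_i$. One of the two errors exceeds $\gamma$, and their sum exceeds $2\gamma$.
Summing over the at least $\rho n|T|/2$ edges, each with weight $\lambda/(n|T|)$,
gives both bounds.
\end{proof}

Our upper bounds use the leave-one-out principle \cite{HLW94}. Suppose that for
every $x\in\cX^n$ we have a rule which makes a prediction about any coordinate of
a trace from the other coordinates, with at most $\kappa$ expected errors in total
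on each trace. Insert the test point at a uniformly random position among $n-1$
training points. The resulting sequence is i.i.d.\ and independent of that
position, so the probability of an error is at most $\kappa/n$.

Given $x\in\cX^n$ and $b\in[0,1]^n$, a {\em sign rule} is a randomized rule of
this kind which guesses $\psi_{b_i}(f_i)$ by an element of $\{-1,1\}$. No error is
counted when $\psi_{b_i}(f_i)=*$. The next two lemmas are standard. The reduction
of regression to signs with a margin goes back to \cite{BL98}.

\begin{lemma}
\label{lem:minimax}
Fix $x$ and $b$. Suppose that for every finitely supported distribution $\mu$ on
$\cH|_x$, some sign rule makes at most $\kappa$ expected errors on $f\sim\mu$.
Then a single sign rule makes at most $\kappa$ expected errors on every
$f\in\cH|_x$.
\end{lemma}

\begin{proof}
A rule specifies the probability of guessing $1$ for each direction and each value
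of the other coordinates. The rules therefore form a product of compact intervals.
The expected number of errors on a given $f$ is an affine function of at most $n$
of these probabilities. By the minimax theorem, any finite set of the required
inequalities has a solution. By compactness, they have a common solution.
\end{proof}

\begin{lemma}
\label{lem:grid}
Let $B_L=\{0,1/L,\dots,1\}$ and $y\in[0,1]$. Let $\sigma:B_L\to\mathbb{R}$ satisfy
$\sigma(b)\psi_b(y)>0$ whenever $\psi_b(y)\ne*$. Then
$\hat y=\max(\{0\}\cup\{b:\sigma(b)>0\})$ satisfies $|\hat y-y|\le\gamma+1/L$.
\end{lemma}

\begin{proof}
The function $\sigma$ is negative above $y+\gamma$, so $\hat y\le y+\gamma$. If
$y\le\gamma$, the lower bound is trivial. Otherwise, $\sigma$ is positive at the
largest grid point strictly below $y-\gamma$, which is at least $y-\gamma-1/L$.
\end{proof}

\section{Sample complexity in terms of the margin Natarajan dimension}
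\label{sec:nat}

The margin Natarajan dimension of \cite{Gue07} selects two categories at each
point. When the categories are values, the analogous notion is essentially the
one considered by Simon.

\begin{definition}[Natarajan dimension with margin $\gamma$ \cite{Sim97,AHKKV23}]
A sequence $x\in\cX^n$ is {\em $\gamma$-N-shattered} if $\cH|_x$ contains a
product of $n$ pairs of separated values. The resulting dimension is
$\Ndim(\cH,\gamma)$.
\end{definition}

Such a product is a $\gamma$-pseudo-cube, so
$\Ndim(\cH,\gamma)\le\DSdim(\cH,\gamma)$. We say that $\cH$ {\em has $Q$ values}
if all its functions map into one set of cardinality at most $Q$, where $Q\ge2$.

The generalized Sauer lemmas of \cite{ABCH97,Gue07} rest on the fact that
separation at a point produces shattering of that point. We use the corresponding
count as a weight to be halved, as was done for partial binary concepts in
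\cite{AHHM21}.

\begin{theorem}
\label{thm:upper}
Let $\cH$ have $Q$ values and $\Ndim(\cH,\gamma)\le d$, with $d\ge1$. For every
$n\ge d$, some learner using $n-1$ examples achieves
$$
\E R_\gamma\le\frac dn\log_2\frac{enQ^2}{d}.
$$
Hence $m(\cH,\gamma,\epsilon)\le C\,(d/\epsilon)\ln(Q/\epsilon)$ for
$\epsilon\le1/2$.
\end{theorem}

\begin{proof}
Fix $x\in\cX^n$. A {\em pattern} is a possibly empty set $I\subset[n]$ together
with a pair of separated values for each $i\in I$. A set $F\subset\cH|_x$ shatters
the pattern if its projection on $I$ contains the product of these pairs. Let
$W(F)$ be the number of patterns shattered by $F$. The function $W$ is monotone,
and for nonempty $F$,
\begin{equation}
\label{eq:W}
1\le W(F)\le\sum_{k\le d}\binom nk\binom Q2^k\le\Big(\frac{enQ^2}{d}\Big)^d.
\end{equation}

Fix $i$ and put $F_v=\{f\in F:f_i=v\}$. If $v$ and $v'$ are separated, then
\begin{equation}
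\label{eq:split}
W(F)\ge W(F_v)+W(F_{v'}).
\end{equation}
Indeed, a pattern shattered by $F_v$ or $F_{v'}$ does not involve $i$ and is
shattered by $F$. A pattern shattered by both gives a further pattern shattered by
$F$, obtained by adding $i$ with the pair $\{v,v'\}$.

Now reveal the coordinates of an unknown trace one at a time. Let $F$ be the set
of traces consistent with the past, and $i$ the next coordinate. Call $v$
{\em heavy} if $W(F_v)>W(F)/2$. By (\ref{eq:split}), the heavy values lie in a
closed interval of length at most $2\gamma$. Predict its midpoint, or anything if
no value is heavy. An error larger than $\gamma$ at least halves $W$. By
(\ref{eq:W}), there are at most $d\log_2(enQ^2/d)$ such errors. Each prediction
uses only other coordinates, so the leave-one-out principle applies.
\end{proof}

A counterexample to Conjecture~\ref{conj} must therefore have a number of values
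exponential in the number of examples it is to defeat. We now define classes that
use this many values efficiently. The device is additive secret sharing.

\begin{definition}[Sharing classes]
Let either $A=A_0=\mathbb{Z}_3$ (the {\em modular} case), or $A=\mathbb{Z}$ and
$A_0=[M]$ (the {\em integer} case). A {\em configuration} consists of signs
$s_1,\dots,s_n\in\{-1,1\}$ and shares $a_{ij}\in A$, for $i\ne j$, such that
$a_{ij}\in A_0$ for $i<j$ and
\begin{equation}
\label{eq:share}
a_{ij}+a_{ji}=\begin{cases}0&\text{if } s_i=s_j,\\ 1&\text{if } s_i\ne s_j.\end{cases}
\end{equation}
Its {\em category} at $i$ is $(s_i,(a_{ij})_{j\ne i})$. At each $i$ there are at
most $q$ categories of each sign, where $q=3^{n-1}$ in the modular case and
$q=(M+1)^{n-1}$ in the integer case.

For $\eta\in(0,1/4]$, fix $q$ values in $(0,\eta)$ and $q$ values in $(1-\eta,1)$.
At each $i$, encode the categories injectively, by low values if $s_i=-1$ and by
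high values if $s_i=1$. The configurations then become functions on $[n]$. They
form the {\em sharing class} of width $\eta$.
\end{definition}

If $\eta\le\gamma$, separated values have opposite signs $s_i$. If
$\eta\le1/2-\gamma$, values with opposite signs are separated.

\begin{lemma}
\label{lem:frame}
Let $\eta\le1/2-\gamma$. The sharing class has a frame on $(1,\dots,n)$ with
margin $\gamma$ whose average degree is $n$ in the modular case, and at least
$(1-n/M)n$ in the integer case.
\end{lemma}

\begin{proof}
Let $\tau_i$ add $s_is_j$ to $a_{ij}$ for every $j\ne i$, and then reverse $s_i$.
This map is an involution. It preserves (\ref{eq:share}) and changes only the
category at $i$. Take the configurations as vertices, and join $\omega$ to
$\tau_i\omega$ with colour $i$ whenever $\tau_i\omega$ is a configuration.

In the modular case this always happens. In the integer case it fails only if some
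$a_{ij}$ with $j>i$ leaves $[M]$. For a uniform $\omega$, these shares are uniform
on $[M]$ and independent of the signs. Each one thus leaves $[M]$ with probability
$1/M$.
\end{proof}

The {\em $d$-fold product} of a sharing class is defined on $d$ disjoint copies of
$[n]$ and one more point $x_0$. Its functions restrict to an arbitrary member of
the sharing class on each copy, and all take the same low value at $x_0$. It has
$2q$ values. The Cartesian product of the frames of Lemma~\ref{lem:frame} is a
frame on $dn$ points. Its average degree is at least $dn/2$, provided that $M=2n$
in the integer case. For $\epsilon\le1/16$, Lemma~\ref{lem:lower} with
$\lambda=16\epsilon$ gives a risk of at least $2\epsilon$ whenever
$m\le dn/(32\epsilon)$. The product class $\cH$ therefore satisfies
\begin{equation}
\label{eq:product}
m(\cH,\gamma,\epsilon)\ge\frac{dn}{32\epsilon}.
\end{equation}

\begin{theorem}
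\label{thm:natlower}
For all $\gamma$, $d\ge1$ and $Q\ge2$, there is a class with $Q$ values such that
$\Ndim(\cH,\gamma)\le d$ and $m(\cH,\gamma,\epsilon)\ge c\,(d/\epsilon)\ln Q$ for
all $\epsilon\le1/16$.
\end{theorem}

\begin{proof}
Take the $d$-fold product of the modular class, with
$n=1+\lfloor\log_3(Q/2)\rfloor$ and $\eta=\min(\gamma,1/2-\gamma)$. By
(\ref{eq:product}), it suffices to show that no two points $i,j$ of one copy are
$\gamma$-N-shattered. If they were, each would have a positive and a negative
category, with shares $a_{ij}^\pm$ and $a_{ji}^\pm$, and all four combinations
would satisfy (\ref{eq:share}). The sum $a_{ij}^++a_{ij}^-+a_{ji}^++a_{ji}^-$
would then equal $0$, by pairing equal signs, and $2$, by pairing opposite signs.
This is impossible in $\mathbb{Z}_3$.
\end{proof}

Theorem~\ref{thm:upper} is thus optimal up to a constant factor for each fixed
$\epsilon\le1/16$, and uniformly for $1/Q\le\epsilon\le1/16$.

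\section{$\gamma$-DS dimension of the sharing classes}
\label{sec:ds}

In classification, replacing the Natarajan dimension by the DS dimension sharpens
Sauer's lemma \cite{HMMS26} and removes all dependence of the sample complexity on
$Q$ \cite{BCDMY22}. Conjecture~\ref{conj} predicts a similar effect in the
presence of a margin. The modular class is consistent with this prediction, since
it is itself a pseudo-cube.

The integer class behaves differently. Reversing $s_i$ and $s_j$ alternately
moves $a_{ij}-a_{ji}$ by the same amount at every step. Modulo $3$ this walk closes
up, but in $\mathbb{Z}$ it never does.

\begin{lemma}
\label{lem:drift}
Consider an integer sharing class of width $\eta\le\gamma$. Let $F$ be a nonempty
set of its traces on $k$ distinct points. Then some $f\in F$ has neighbours in $F$
in at most $\lceil k/2\rceil$ directions.
\end{lemma}

\begin{proof}
Choose $\lfloor k/2\rfloor$ disjoint ordered pairs $(i,j)$ among the $k$ points,
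and set
$$
u=\sum_{(i,j)}(a_{ij}-a_{ji}).
$$
Since the encoding is injective, $u$ is a function of the trace. Let $f$ maximize
$u$ on the finite set $F$. Consider one of the pairs $(i,j)$, and let $s_i,s_j$ be
the signs of $f$.

A neighbour of $f$ in direction $i$ has sign $-s_i$ at $i$, because
$\eta\le\gamma$. Its categories at the other $k-1$ points are those of $f$. By
(\ref{eq:share}), its share $a_{ij}$ is that of $f$ plus $s_is_j$, and no other
term of $u$ changes. Its value of $u$ is thus $u(f)+s_is_j$. In the same way, a
neighbour in direction $j$ has the value $u(f)-s_is_j$. One of these two numbers
exceeds the maximum. Hence $f$ lacks a neighbour in at least one direction of each
pair.
\end{proof}

\begin{theorem}
\label{thm:main}
Let $\varphi:(0,1/2)\to[1,\infty)$ satisfy $\varphi(\gamma)\to\infty$ as
$\gamma\to0$. There is a countable class $\cH\subset(0,1)^{\cX}$ such that
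$$
\DSdim(\cH,\gamma)\le\varphi(\gamma)\quad\text{for every }\gamma,
$$
and such that $\sup_{P,h}\E R\ge1/2$ for every learner and every sample size. In
particular, Conjecture~\ref{conj} is false.
\end{theorem}

\begin{proof}
For $n\ge2$, choose $\eta_n\in(0,1/(4n)]$ such that $\varphi\ge n$ on
$(0,\eta_n)$. Let $\cX$ be the disjoint union of blocks $\cX_n$ of cardinality
$n$. On $\cX_n$, take the integer sharing class with $M=n^2$ and width $\eta_n$.
Extend its functions by the value $1/2$ outside $\cX_n$. Let $\cH$ be the union of
these classes.

Apply Lemmas~\ref{lem:frame} and~\ref{lem:lower} to the block $\cX_n$, with margin
$1/2-\eta_n$ and $\lambda=1$. This gives
$$
\sup_{P,h}\E R\ge\Big(\frac12-\eta_n\Big)\Big(1-\frac1n\Big)\Big(1-\frac mn\Big),
$$
and the right-hand side tends to $1/2$ as $n\to\infty$.

Now fix $\gamma$. Let $\nu(\gamma)$ be the largest $n$ with $\eta_n>\gamma$, or
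$1$ if there is none. Then $\nu(\gamma)\le\varphi(\gamma)$. We claim that for
every $x\in\cX^k$, every nonempty $F\subset\cH|_x$ has a member with neighbours in
$F$ in at most
\begin{equation}
\label{eq:degree}
\max\big(\lceil k/2\rceil,\ \nu(\gamma)\big)
\end{equation}
directions.

There are no neighbours in the direction of a repeated point, so we may assume
that the points are distinct. The claim is trivial if $F$ contains only the
constant vector $1/2$. Otherwise, choose $n$ such that some member of $F$ differs
from $1/2$ at a point of $\cX_n$, and let $F_n$ be the set of all such members. Let
$k_n\ge1$ be the number of points of $x$ in $\cX_n$. Every $f\in F_n$ differs from
$1/2$ at exactly these $k_n$ points. It has no neighbour in any other direction,
since no function of $\cH$ differs from $1/2$ in two blocks.

This proves the claim if $k_n=1$ or $n\le\nu(\gamma)$. In the remaining case,
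$\eta_n\le\gamma$ and $k_n\ge2$. All the neighbours in $F$ of a member of $F_n$
then belong to $F_n$, and the claim follows from Lemma~\ref{lem:drift}.

If $F$ is a $\gamma$-pseudo-cube, then $k$ is at most (\ref{eq:degree}). Since
$\lceil k/2\rceil<k$ for $k\ge2$, this forces $k\le\nu(\gamma)$.
\end{proof}

This is our main result, and both of its bounds are best possible. The risk $1/2$
is guaranteed by the constant prediction $1/2$. The function $\varphi$ cannot be
taken bounded, because an ordinary pseudo-cube is finite and hence is a
$\gamma$-pseudo-cube for small $\gamma$. A bound uniform in $\gamma$ would make
the ordinary DS dimension finite, and $\cH$ would be learnable by \cite{BCDMY22}.

The proof also covers weaker definitions of a pseudo-cube. One may ask for just one
neighbour in each direction, since this is all that (\ref{eq:degree}) involves.
One may also allow infinite pseudo-cubes, since every $\cH|_x$ is finite.

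The next theorem measures the failure in terms of $Q$. It shows that, at a fixed
level of risk, the $\gamma$-DS dimension can improve Theorem~\ref{thm:upper} by a
factor of order at most $\ln\ln Q$. In dimension one, this is the exact gain.

\begin{theorem}
\label{thm:quant}
Let $Q\ge3$.
\begin{enumerate}
\item[(i)] For all $\gamma$ and $d\ge1$, there is a class with $Q$ values such
that $\DSdim(\cH,\gamma)\le d$ and, for all $\epsilon\le1/16$,
$$
m(\cH,\gamma,\epsilon)\ge c\,\frac d\epsilon\,\frac{\ln Q}{\ln\ln Q}.
$$
\item[(ii)] Let $\gamma<\gamma'<1/2$ and $\epsilon\in(0,1)$. Every class with $Q$
values and $\DSdim(\cH,\gamma)\le1$ satisfies
$m(\cH,\gamma',\epsilon)\le C'\ln Q/\ln\ln Q$, where $C'$ depends only on
$\epsilon$ and $\gamma'-\gamma$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Take the $d$-fold product of the integer class with $M=2n$ and any width
$\eta\le\min(\gamma,1/2-\gamma)$, where $n$ is the largest integer such that
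$2(2n+1)^{n-1}\le Q$. Then $n\ge c\ln Q/\ln\ln Q$, and (\ref{eq:product}) applies.
A $\gamma$-DS-shattered sequence of length $d+1$ would contain two distinct points
of one copy. The projection of the pseudo-cube on these two points would contradict
Lemma~\ref{lem:drift} with $k=2$. By decreasing $\eta$, the same lower bound is
obtained at any prescribed accuracy $\gamma'<1/2$.

(ii) Let $L=\lceil1/(\gamma'-\gamma)\rceil$, $\beta=\epsilon/(2L+2)$ and
$N=\lceil C'\ln Q/\ln\ln Q\rceil$. Taking $C'$ large makes $N$ as large as needed
in terms of $\beta$. Fix $x\in\cX^N$, a witness $b\in B_L$ common to all
coordinates, and a random trace $y$ with an arbitrary distribution. Write
$s_i=\psi_b(y_i)$. We show that some sign rule makes at most $2\beta N$ expected
errors. The result then follows from Lemma~\ref{lem:minimax}, the leave-one-out
principle, a union bound over $B_L$ and Lemma~\ref{lem:grid}.

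{\em Choice of a time.} Reveal the coordinates in a uniformly random order. Let
$Z_r$ record the first $r$ indices and their values, and let $i,j$ be the next two
indices. Put
$$
J_r=\frac{I(y_i;y_j)}{\ln Q}+I(s_i;y_j)+I(s_j;y_i),
$$
where the mutual informations are computed under the conditional distribution
given $(Z_r,i,j)$. Let $e_r$ be the conditional entropy $H(y_i\mid Z_r,i)$. By
symmetry of the order, $\E I(y_i;y_j)=e_r-e_{r+1}$. The other two terms telescope
in the same way, with $s_i$ in place of $y_i$. Hence
$\sum_r\E J_r\le1+2\ln3\le4$, and some $r\le N/2$ has $\E J_r\le8/N$.

Call an unrevealed index {\em doubtful} if, given $Z_r$, both signs $\pm1$ have
probability at least $\beta$ there. Suppose that $i$ is doubtful with probability
at most $\beta$. Then reading $r$ random other coordinates and guessing the
likelier sign errs with probability at most $2\beta$, as required.

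Suppose otherwise. By Jensen's inequality, $i$ and $j$ are both doubtful with
probability at least $\beta^2-2/N\ge\beta^2/2$. We can then fix $(Z_r,i,j)$ so
that both are doubtful and
\begin{equation}
\label{eq:J}
J_r\le\frac{16}{\beta^2N}.
\end{equation}
We derive a contradiction, working from now on with the conditional distribution.

{\em An ordering of the categories.} Form a directed graph on the pairs $(i,v)$
and $(j,v')$, where $v,v'$ range over the values. For each trace $(v,v')$ on
$(x_i,x_j)$ whose signs both differ from $*$, draw an arc between $(i,v)$ and
$(j,v')$. Direct it towards $(i,v)$ if the signs are equal, and towards $(j,v')$ if
they are opposite. On a simple directed cycle, the predecessor and the successor of
each vertex have opposite signs. The arcs of such a cycle would form a
$\gamma$-pseudo-cube of dimension two. The graph is therefore acyclic.

Following a topological order, assign to the vertices consecutive intervals of
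$[0,2]$, of lengths $\Pr(y_i=v)$ and $\Pr(y_j=v')$ respectively. Let $U$ and $V$ be
the midpoints of the intervals of $(i,y_i)$ and $(j,y_j)$. On the event
$G=\{s_i\ne*,\ s_j\ne*\}$, we have $s_is_j(U-V)=|U-V|$.

{\em The two categories share too much information.} For $\sigma=\pm1$, put
$w_i=\sigma/\Pr(s_i=\sigma)$ when $s_i=\sigma$. Put $w_i=0$ when $s_i=*$, and
define $w_j$ likewise. These variables are centred and bounded by $1/\beta$, and
$|w_iw_j|\ge1$ on $G$. Therefore
$$
\E\big[|U-V|\,{\bf 1}_G\big]\le\E[w_j\,(w_iU)]-\E[w_i\,(w_jV)].
$$
The first term on the right would vanish if $s_j$ and $y_i$ were independent, and
the second if $s_i$ and $y_j$ were. By (\ref{eq:J}) and Pinsker's inequality, both
are $O_\beta(N^{-1/2})$, and also $\Pr(G)\ge4\beta^2-O_\beta(N^{-1/2})$. Markov's
inequality then gives $\Pr(|U-V|\le N^{-1/4})\ge\beta^2$.

If $y_i$ and $y_j$ were independent, this event would have probability at most
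$4N^{-1/4}$. Indeed, no interval of a vertex $(j,v')$ has $U$ in its interior, so
those with midpoint within $N^{-1/4}$ of $U$ lie within $2N^{-1/4}$ of $U$. The
data processing inequality yields
$$
I(y_i;y_j)\ge\beta^2\ln(N^{1/4}/4)-\ln2\ge\frac{\beta^2}{8}\ln N.
$$
With (\ref{eq:J}), this gives $N\ln N\le128\beta^{-4}\ln Q$, which is false when
$C'$ is large.
\end{proof}

\section{A scale-sensitive $\Psi$-dimension characterizing learnability}
\label{sec:half}

The integer class has frames of almost full average degree. By
Lemma~\ref{lem:drift}, their minimum degree never exceeds half the number of
points, rounded up. This suggests the following definition. As in \cite{Gue07},
one mapping $\psi$ is fixed at each point, but the functions are indexed by the
vertices of a frame instead of those of the Boolean cube.

\begin{definition}[$\Psi$-dimension with margin $\gamma$ and density $\theta$]
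Let $\theta\in(0,1]$. A sequence $x\in\cX^n$ is
{\em $(\theta,\gamma)$-$\Psi$-shattered} if there are a vector $b\in[0,1]^n$ and a
frame on $x$ of minimum degree at least $\theta n$ such that, for every edge
$\{t,t'\}$ of colour $i$,
$$
\{\psi_{b_i}(h_t(x_i)),\ \psi_{b_i}(h_{t'}(x_i))\}=\{-1,1\}.
$$
The resulting dimension is $\Pdim_\theta(\cH,\gamma)$.
\end{definition}

\begin{theorem}
\label{thm:half}
Let $0<\theta\le1/2$ and $D=\Pdim_\theta(\cH,\gamma)$.
\begin{enumerate}
\item[(i)] $m(\cH,\gamma,\theta/5)\ge D/2$.
\item[(ii)] If $D<\infty$, put $\alpha=\max(1-2\theta,1/(D+1))$. For all integers
$L\ge1$ and $m\ge2$, some learner using $m$ examples achieves
$$
\E R_{\gamma+1/L}\le C\,\frac{(D+1)\ln^2(mL)}{\alpha^2m}.
$$
\end{enumerate}
Consequently,
$$
\gamma^*(\cH)=\inf\{\gamma:\Pdim_\theta(\cH,\gamma)<\infty\},
$$
and $\cH$ is learnable if and only if $\Pdim_\theta(\cH,\gamma)$ is finite for
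every $\gamma$. For every $\theta>1/2$, this equivalence is false.
\end{theorem}

The passage from a weak rule to a compression scheme in the proof of (ii) follows
\cite{MY16,AHHM21,AHKKV23}. Applying it to signs rather than to values is what
preserves the scale.

\begin{proof}
(i) Suppose that a sequence of length $n$ is shattered and $m\le n/2$. Then
Lemma~\ref{lem:lower} with $\lambda=1$ gives a risk of at least $\theta/4$.

(ii) Put $n=D+1$ and $\kappa=\lceil\theta n\rceil-1$. Since $\kappa$ is an integer
smaller than $\theta n\le n/2$, we have $1-2\kappa/n\ge\alpha$.

{\em A weak rule.} Fix $x\in\cX^n$ and $b\in[0,1]^n$. Let $\mu$ be a finitely
supported distribution on $\cH|_x$. For a line $\ell$ of its support in direction
$i$, let $\ell^\pm$ be the set of $f\in\ell$ with $\psi_{b_i}(f_i)=\pm1$. The
expected number of errors of the best sign rule for $\mu$ is
$$
\sum_{i=1}^n\ \sum_{\ell\text{ in direction }i}\min\big(\mu(\ell^+),\mu(\ell^-)\big).
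$$
Suppose that this exceeds $\kappa$. By continuity we may take $\mu$ rational, that
is, uniform on a finite multiset $T$. On each line, match as many members of $T$ of
opposite signs as possible. This gives a frame with more than $\kappa|T|$ edges.

Delete vertices of degree at most $\kappa$, one at a time. This cannot remove all
the edges. A nonempty frame of minimum degree at least $\kappa+1\ge\theta n$
remains, which contradicts $n>D$. By Lemma~\ref{lem:minimax}, we can thus fix, for
every $(x,b)$, a sign rule with at most $\kappa$ expected errors on each trace.

{\em A vote.} Consider a sample $(X_r,Y_r)_{r\le m}$, with $Y_r=h(X_r)$. A
{\em list} $\Lambda$ is a sequence of $D$ pairs $(r,b)\in[m]\times B_L$. Each pair
stands for the example $(X_r,Y_r)$ with the witness $b$. Given a new point $x'$
and a witness $b'$, insert them at a uniformly random position in the list and
apply the corresponding sign rule. Let $p_\Lambda(x',b')\in[-1,1]$ be the mean of
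its guess.

Let $\Omega$ be the set of pairs $(r,b)\in[m]\times B_L$ with $\psi_b(Y_r)\ne*$.
It is nonempty because $\gamma<1/2$. Draw the entries of $\Lambda$ and one more
pair $(r,b)$ independently from any distribution on $\Omega$. The leave-one-out
principle gives
$$
\E\big[\psi_b(Y_r)\,p_\Lambda(X_r,b)\big]\ge1-2\kappa/n\ge\alpha.
$$
By the minimax theorem, there is a distribution on lists for which this inequality
holds at every fixed $(r,b)\in\Omega$.

Draw $K=\lfloor2\alpha^{-2}\ln(m(L+1))\rfloor+1$ independent lists from it, and let
$p$ be the sum of their functions $p_\Lambda$. By Hoeffding's inequality, each
event $\psi_b(Y_r)p(X_r,b)\le0$ has probability at most
$e^{-K\alpha^2/2}<1/|\Omega|$. Some choice of lists therefore gets all the signs
right. The learner makes such a choice and defines $g(x')$ by applying
Lemma~\ref{lem:grid} to $p(x',\cdot)$. Then $|g(X_r)-Y_r|\le\gamma+1/L$ for every
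$r$.

{\em Generalization.} The function $g$ is determined by $k=KD$ pairs $(r,b)$ and
the examples they index. If $k>m/2$, the claimed bound is trivial for a suitable
$C$. Otherwise, for each fixed choice of the pairs, at least $m/2$ examples are
independent of the resulting function. A union bound gives, for every $\epsilon>0$,
$$
\Pr\{R_{\gamma+1/L}(g)>\epsilon\}\le(m(L+1))^k\,e^{-\epsilon m/2}.
$$
Integrating yields $\E R_{\gamma+1/L}\le2\,(k\ln(m(L+1))+1)/m$, which proves (ii).

By (i), a $\gamma$-learnable class has finite dimension at scale $\gamma$. By (ii),
finite dimension at scale $\gamma$ implies $\gamma'$-learnability for every
$\gamma'>\gamma$. This proves the formula for $\gamma^*$ and the equivalence.

Finally, let $\theta>1/2$ and let $\cH$ be the class of Theorem~\ref{thm:main}.
Suppose that a sequence of length $k$ is $(\theta,\gamma)$-$\Psi$-shattered.
Applying (\ref{eq:degree}) to the set of traces of the frame gives
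$\theta k\le\max((k+1)/2,\nu(\gamma))$. Hence
$$
\Pdim_\theta(\cH,\gamma)\le\max\Big(\frac1{2\theta-1},\ 2\nu(\gamma)\Big)<\infty
$$
for every $\gamma$, although $\cH$ is not learnable.
\end{proof}

\section{Conclusions and future work}

The $\gamma$-DS dimension does not characterize realizable regression. When
neighbours must have opposite signs, a potential can rule out every pseudo-cube of
dimension two, even though almost every function has a neighbour in almost every
direction. A characterization is recovered, at the exact scale, by asking for
neighbours in half of the directions, and the fraction $1/2$ is sharp.

For classes with $Q$ values and a fixed small risk, the worst-case sample
complexity has order $d\ln Q$ when the margin Natarajan dimension is at most $d$.
When the $\gamma$-DS dimension is at most $d$, its order lies between
$d\ln Q/\ln\ln Q$ and $d\ln Q$. We have closed this last gap only for $d=1$, and
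with an arbitrarily small loss in accuracy. We also leave open what decides
learnability at the critical accuracy $\gamma^*$ itself, when it is positive.

\end{document}
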